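\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\J}{\mathbb{J}}
\newcommand{\R}{\mathbb{R}}

\title{Pure Cascade Realizability of Generic Linear Quantum Transfer Functions Follows from the Cayley--Hamilton Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short algebraic proof of the theorem of Nurdin, Grivopoulos and Petersen that a generic linear quantum stochastic system has the same transfer function as a pure cascade of one degree of freedom oscillators. The tool is a single explicit polynomial in the entries of the drift matrix. Where the polynomial is nonzero, the Cayley--Hamilton theorem shows that every invariant subspace of even dimension is symplectic, and a chain of such subspaces gives the cascade. The polynomial equals $1$ at a Jordan block, so it is nonzero on an open dense set of full measure. No perturbation theory or differential topology is needed. The same polynomial proves genericity among physically realizable systems with any prescribed positive number of input fields.
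\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear quantum stochastic systems model collections of quantum harmonic oscillators driven by bosonic fields, such as optical cavities and parametric amplifiers. Each is described by four real matrices $A,B,C,D$, which are tied together by the physical realizability equations \cite{JNP08}. When such a system is designed as a coherent feedback controller \cite{JNP08,NJP09}, often only its transfer function matters. One is then free to look for an equivalent system that is easy to build, for instance a pure cascade, in which each oscillator passes its output fields to the next and there is no other interaction.

Petersen \cite{Pet11} obtained cascade realizations for a generic class of passive transfer functions. Nurdin \cite{Nur10} treated all passive systems, and showed that pure cascades are characterized by a lower $2\times2$ block triangular drift matrix $A$. Nurdin, Grivopoulos and Petersen \cite{NGP} then dropped passivity. They proved that a symplectic similarity brings $A$ to this form whenever $A$ is \emph{admissible}, a rank condition on a real Jordan basis, and that the admissible matrices contain an open dense set. Their first step uses a symplectic QR algorithm. Their second combines the density of matrices with simple spectrum, analytic perturbation theory for eigenspaces, the canonical form of skew-symmetric matrices, and the local submersion theorem. A later paper by the same authors \cite{GNP16} derives the triangular form in a Krein space, assuming that the eigenvectors used have nonzero indefinite norm, and attributes the generic result to \cite{NGP}.

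The contribution of this paper is a proof of the full result of \cite{NGP} that uses none of the tools of that second step. If $W$ is an invariant subspace of $A$ and $q$ is the characteristic polynomial of $A$ on the quotient by $W$, then the columns of $q(A)$ lie in $W$. One determinant formed from these columns can therefore certify that the symplectic form is nondegenerate on $W$. The product of these determinants over all candidates for $q$ is a polynomial in $A$, and genericity reduces to evaluating it at one Jordan block. Evaluating it at a physically realizable triangular matrix also gives genericity for a fixed number $m\geq1$ of input fields. When there are fewer fields than oscillators, this does not follow from genericity in the space of all drift matrices.

Several of the ideas involved are older. Nondegenerate invariant subspaces govern the factorization of $J$-unitary rational matrix functions in the work of Alpay and Gohberg \cite{AG88}. Our passage from a chain of subspaces to a symplectic basis is the symplectic Gram--Schmidt process, which also underlies the SR decomposition \cite{Els79,FR16} and the QR algorithm of \cite{NGP}. Multiplying over eigenvalues to obtain a polynomial, and testing it on one matrix, is a classical device; see, e.g., \cite[Proposition III.5.3]{LQ15}. Polynomials that detect intersections between the invariant subspaces of two matrices are studied in \cite{BF24}. None of these results is assumed below. We rely on the Cayley--Hamilton theorem, the fundamental theorem on symmetric polynomials, and the real Jordan form, which enters the definition of admissibility.

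Section \ref{sec:prelim} fixes the notation and the model. Section \ref{sec:poly} constructs the polynomial. Section \ref{sec:cascade} deduces the realization theorems, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

The symbol $^\top$ means transposition without conjugation, also for complex matrices, and $e_1,e_2,\ldots$ are the standard basis vectors. Put
$$
\J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad \J_n=I_n\otimes\J,\qquad \omega(u,v)=u^\top\J_nv\quad(u,v\in\R^{2n}).
$$
Thus $\J_n^\top=\J_n^{-1}=-\J_n$ and $\det\J_n=1$. Vectors $u,v$ are \emph{skew-orthogonal} if $\omega(u,v)=0$. A real matrix $T$ is \emph{symplectic} if $T^\top\J_nT=\J_n$; these matrices form a group that is closed under transposition. We write $A_{jk}$ for the $2\times2$ blocks of $A\in\R^{2n\times2n}$, and call $A$ lower (upper) $2\times2$ block triangular if $A_{jk}=0$ for $j<k$ (for $j>k$).

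As in \cite{NGP}, a subset of a finite dimensional real vector space is \emph{generic} if it contains an open dense set. Recall that the zero set of a nonzero real polynomial is closed, is nowhere dense, and has Lebesgue measure zero.

\subsection{Linear quantum stochastic systems}

A system $G=(A,B,C,D)$ with $n$ degrees of freedom and $m$ input and output fields obeys
$$
dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+D\,dw .
$$
Here $x=(q_1,p_1,\ldots,q_n,p_n)^\top$ lists the position and momentum operators, and $w$ and $y$ each list $2m$ field quadratures. The system is \emph{physically realizable} \cite{JNP08,NGP} if its four real matrices satisfy
\begin{align}
A\J_n+\J_nA^\top+B\J_mB^\top&=0,\label{eq:pr1}\\
\J_nC^\top+B\J_mD^\top&=0,\label{eq:pr2}\\
D\J_mD^\top&=\J_m.\label{eq:pr3}
\end{align}
Equation \eqref{eq:pr1} prescribes the skew-symmetric part of $A\J_n$ and leaves its symmetric part free, while \eqref{eq:pr2} determines $C$. Hence, for a given symplectic $D$, the physically realizable systems are parametrized bijectively by pairs $(R,B)$, with $R=R^\top\in\R^{2n\times2n}$ and $B\in\R^{2n\times2m}$, through
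\begin{equation}
A=2\J_nR+\tfrac12B\J_mB^\top\J_n,\qquad C=D\J_mB^\top\J_n .\label{eq:param}
\end{equation}
Physically, $\frac12x^\top Rx$ is the Hamiltonian and $B$ specifies the coupling to the fields.

\subsection{Cascade realizations}

The transfer function of $G$ is $\Xi_G(s)=C(sI-A)^{-1}B+D$. If $T$ is symplectic, passing from $G$ to $(T^{-1}AT,T^{-1}B,CT,D)$ preserves both $\Xi_G$ and \eqref{eq:pr1}--\eqref{eq:pr3}.

The cascade $G_n\triangleleft\cdots\triangleleft G_1$ is formed by using the output of each $G_j$, $j<n$, as the input of $G_{j+1}$ \cite{GJ09}. We say that $\Xi_G$ has a \emph{pure cascade realization} if it is the transfer function of such a cascade of $n$ physically realizable systems, each with one degree of freedom. The word ``pure'' excludes the direct interaction Hamiltonians used in the general synthesis of \cite{NJD09}.

\section{A polynomial test for nondegenerate invariant subspaces}
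\label{sec:poly}

This section contains the lemma on which all of our genericity statements rest.

\begin{definition}
A subspace $W\subseteq\R^{2n}$ is \emph{nondegenerate} (or symplectic) if no nonzero vector of $W$ is skew-orthogonal to all of $W$. Equivalently, $Q^\top\J_nQ$ is invertible, where the columns of $Q$ are any basis of $W$.
\end{definition}

\begin{lemma}[Polynomial test]
\label{lem:poly}
There is a real polynomial $f$ in the entries of $A\in\R^{2n\times2n}$ with the following properties.
\begin{description}
\item[(i)] If $f(A)\neq0$, then every $A$-invariant subspace of $\R^{2n}$ of even dimension is nondegenerate.
\item[(ii)] $f(cI+N)=1$ whenever $c\in\R$ and $N$ is strictly lower triangular with all entries on its first subdiagonal equal to $1$.
\end{description}
\end{lemma}

\begin{proof}
Let $\lambda_1,\ldots,\lambda_{2n}\in\mathbb{C}$ be the eigenvalues of $A$, with multiplicity. For each nonempty set $\sigma\subseteq\{1,\ldots,2n\}$ of even size, let $Q_\sigma$ consist of the first $|\sigma|$ columns of $\prod_{i\notin\sigma}(A-\lambda_iI)$, an empty product being $I$. Define
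$$
f(A)=\prod_\sigma\det\big(Q_\sigma^\top\J_nQ_\sigma\big).
$$
The right side is an integer polynomial in the $\lambda_i$ and the entries of $A$, and permuting the $\lambda_i$ only permutes its factors. By the fundamental theorem on symmetric polynomials, it is an integer polynomial in the entries of $A$ and the coefficients of $\det(sI-A)$, hence in the entries of $A$ alone.

(i) Let $W$ be invariant of dimension $2k>0$, and let $q$ be the characteristic polynomial of the map induced by $A$ on $\R^{2n}/W$. Since $q$ divides $\det(sI-A)$, we have $q(s)=\prod_{i\notin\sigma}(s-\lambda_i)$ for some $\sigma$ of size $2k$. The Cayley--Hamilton theorem on the quotient gives $q(A)\R^{2n}\subseteq W$, so the $2k$ columns of $Q_\sigma$ lie in $W$. If $f(A)\neq0$, then $Q_\sigma^\top\J_nQ_\sigma$ is invertible. These columns are then a basis of $W$, and $W$ is nondegenerate.

(ii) Here every $\lambda_i$ equals $c$. For $|\sigma|=2k$, the matrix $Q_\sigma$ consists of the first $2k$ columns of $N^{2n-2k}$, whose $(i,j)$ entry is $1$ if $i-j=2n-2k$ and $0$ if $i-j<2n-2k$. Thus $Q_\sigma=\left[\begin{smallmatrix}0\\L\end{smallmatrix}\right]$, where $L$ is $2k\times2k$ lower triangular with unit diagonal. Every factor of $f$ therefore has the form $\det(L^\top\J_kL)=1$.
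\end{proof}

\begin{example}
For $n=2$, put $P_{ij}=(A-\lambda_iI)(A-\lambda_jI)$. Then
$$
f(A)=\prod_{1\leq i<j\leq4}\omega(P_{ij}e_1,P_{ij}e_2)^2 .
$$
If $A$ is the nilpotent Jordan block $e_1\mapsto e_2\mapsto e_3\mapsto e_4\mapsto0$, then every $P_{ij}$ is $A^2$, and all six factors are $\omega(e_3,e_4)^2=1$.
\end{example}

\section{Pure cascade realization of generic transfer functions}
\label{sec:cascade}

We first recall why a block triangular drift matrix yields a cascade. This is the sufficiency part of \cite[Theorem 4]{Nur10}; a proof is included for completeness. Let $B_j\in\R^{2\times2m}$ be the block rows of $B$ and $C_j\in\R^{2m\times2}$ the block columns of $C$.

\begin{theorem}[Nurdin]
\label{thm:triangular}
Let $G=(A,B,C,D)$ be physically realizable, with $A$ lower $2\times2$ block triangular. Then $G=G_n\triangleleft\cdots\triangleleft G_1$ for the physically realizable systems
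$$
G_1=(A_{11},B_1,C_1,D),\qquad G_j=(A_{jj},B_jD^{-1},C_j,I)\quad(2\leq j\leq n).
$$
\end{theorem}

\begin{proof}
The diagonal blocks of \eqref{eq:pr1} and the block rows of \eqref{eq:pr2} show that each $(A_{jj},B_j,C_j,D)$ is physically realizable. Multiplying both $B_j$ and $D$ on the right by the symplectic matrix $D^{-1}$ preserves this property.

Write $x_k=(q_k,p_k)^\top$. In the cascade, $G_j$ has output $dy_j=\sum_{k\leq j}C_kx_k\,dt+D\,dw$, so
$$
dx_j=\Big(A_{jj}x_j+\sum_{k<j}B_jD^{-1}C_kx_k\Big)dt+B_j\,dw .
$$
It remains to check that $A_{jk}=B_jD^{-1}C_k$ for $j>k$. By the formula for $C$ in \eqref{eq:param}, equation \eqref{eq:pr1} reads $A\J_n+\J_nA^\top=BD^{-1}C\J_n$. Since $A_{kj}=0$, its $(j,k)$ block is $A_{jk}\J=B_jD^{-1}C_k\J$.
\end{proof}

By an \emph{invariant flag} of $A$ we mean a chain of $A$-invariant subspaces
$$
\{0\}=W_0\subset W_1\subset\cdots\subset W_n=\R^{2n},\qquad \dim W_k=2k .
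$$
Every $A\in\R^{2n\times2n}$ has one. Indeed, choose a real $V$ such that $V^{-1}AV$ is in real Jordan form \cite[Section 3.4]{HJ85}, with the real eigenvalues first. The number of real eigenvalues, counted with multiplicity, is even, so this form is upper $2\times2$ block triangular. We may thus take $W_k$ to be the column space of the matrix $V_k$ formed by the first $2k$ columns of $V$.

Following \cite{NGP}, call $A$ \emph{admissible} if, for some such $V$, the matrices $V_k^\top\J_nV_k$, $1\leq k<n$, are invertible. This says precisely that all subspaces of the resulting flag are nondegenerate.

\begin{lemma}[Symplectic Schur decomposition]
\label{lem:schur}
If $A$ has an invariant flag of nondegenerate subspaces, then $T^{-1}AT$ is lower $2\times2$ block triangular for some symplectic $T$.
\end{lemma}

\begin{proof}
Let $E_k$ consist of the vectors of $W_k$ that are skew-orthogonal to $W_{k-1}$. It is cut out of $W_k$ by $2k-2$ linear equations, and it meets the nondegenerate subspace $W_{k-1}$ only in $0$. Hence $E_k$ is a plane and $W_k=W_{k-1}\oplus E_k$. If $\omega$ vanished on $E_k$, then $E_k$ would be skew-orthogonal to all of $W_k$, contrary to nondegeneracy. So $E_k$ has a basis $u_k,v_k$ with $\omega(u_k,v_k)=1$. Distinct planes $E_k$ are skew-orthogonal, and therefore
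$$
T=\begin{bmatrix}u_n&v_n&\cdots&u_1&v_1\end{bmatrix}
$$
is symplectic. For each $k$, its last $2k$ columns span the invariant subspace $W_k$. This means that $T^{-1}AT$ is lower $2\times2$ block triangular.
\end{proof}

We can now prove the main result of \cite{NGP}, which consists of Lemma 8 and Theorems 10 and 13 of that paper.

\begin{theorem}[Nurdin, Grivopoulos and Petersen]
\label{thm:main}
Let $n\geq1$.
\begin{description}
\item[(i)] If $A\in\R^{2n\times2n}$ is admissible, then it is symplectically similar to a lower $2\times2$ block triangular matrix, and the transfer function of every physically realizable system $(A,B,C,D)$ has a pure cascade realization.
\item[(ii)] The admissible matrices form a generic subset of $\R^{2n\times2n}$. More precisely, they include the set $\{A:f(A)\neq0\}$, which is open and dense and whose complement has measure zero.
\end{description}
\end{theorem}

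\begin{proof}
(i) Take $T$ from Lemma \ref{lem:schur} and apply Theorem \ref{thm:triangular} to the system $(T^{-1}AT,T^{-1}B,CT,D)$.

(ii) If $f(A)\neq0$, then by Lemma \ref{lem:poly}(i) every invariant flag of $A$ consists of nondegenerate subspaces, so $A$ is admissible. By Lemma \ref{lem:poly}(ii), $f$ is not the zero polynomial.
\end{proof}

\begin{remark}
The realization is explicit, and computing it does not require evaluating $f$. One chooses an invariant flag, solves the linear equations for the planes $E_k$, and reads off the oscillators from Theorem \ref{thm:triangular}. When $f(A)\neq0$, every choice of flag succeeds.
\end{remark}

This completes the proof of the theorem of \cite{NGP}, in which genericity refers to the space of all matrices $A$. One may also ask for genericity among systems with a prescribed number $m$ of fields. If $m<n$, then \eqref{eq:pr1} forces $\det(A\J_n+\J_nA^\top)=0$. The drift matrices of these systems thus form a nowhere dense set, which a generic set could miss altogether. With the polynomial $f$ at hand, one example for each $n$ and $m$ settles the question.

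\begin{theorem}
\label{thm:fixed}
Fix $n,m\geq1$ and a symplectic $D\in\R^{2m\times2m}$. For all $(R,B)$ outside the zero set of a nonzero polynomial, the transfer function of the physically realizable system given by \eqref{eq:param} has a pure cascade realization.
\end{theorem}

\begin{proof}
By \eqref{eq:param}, $f(A)$ is a polynomial in $(R,B)$. In view of Theorem \ref{thm:main}, it suffices to find one solution $(A,B)$ of \eqref{eq:pr1} with $f(A)\neq0$. Take $A$ lower $2\times2$ block triangular, with
$$
A_{jj}=\begin{bmatrix}-\frac12&0\\1&-\frac12\end{bmatrix},\qquad
A_{jk}=-\J^{\,k-j}\quad(j>k),\qquad
B_j=\begin{bmatrix}\J^{-j}&0_{2\times(2m-2)}\end{bmatrix}.
$$
Then $B_j\J_mB_k^\top=\J^{\,k-j+1}$ and $A_{jj}\J+\J A_{jj}^\top=-\J$. So the blocks of the left side of \eqref{eq:pr1} vanish for $j\geq k$, and the others vanish by skew-symmetry. Since $A_{j+1,j}=\J$ has upper right entry $1$, the matrix $A$ is lower triangular with $-\frac12$ throughout its diagonal and $1$ throughout its first subdiagonal. Lemma \ref{lem:poly}(ii) gives $f(A)=1$.
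\end{proof}

The condition $f(A)\neq0$ is sufficient for a cascade realization but is not necessary. We illustrate this, and the construction, with the amplifier of \cite[Example 14]{NGP}.

\begin{example}
Let $Z={\rm diag}(1,-1)$. A nondegenerate optical parametric amplifier with decay rate $\gamma>0$ and pump amplitude $\epsilon>0$ has
$$
A=\frac12\begin{bmatrix}-\gamma I_2&\epsilon Z\\ \epsilon Z&-\gamma I_2\end{bmatrix},\qquad C=-B=\sqrt{\gamma}\,I_4,\qquad D=I_4 .
$$
The plane spanned by $e_1$ and $e_3$ is invariant and degenerate, so $f(A)=0$. However, $W_1=\{(v,v):v\in\R^2\}$ is invariant and nondegenerate. Lemma \ref{lem:schur} applies with $E_2=\{(v,-v):v\in\R^2\}$ and gives
$$
T=\frac1{\sqrt2}\begin{bmatrix}I_2&I_2\\-I_2&I_2\end{bmatrix},\qquad
T^{-1}AT=-\frac12\begin{bmatrix}\gamma I_2+\epsilon Z&0\\0&\gamma I_2-\epsilon Z\end{bmatrix}.
$$
Each diagonal block is the drift matrix of a degenerate parametric amplifier. Theorem \ref{thm:triangular} thus recovers the observation of \cite{NGP} that two such amplifiers in cascade realize this transfer function.
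\end{example}

\section{Conclusion}
\label{sec:conclusion}

We have derived the generic pure cascade realization theorem of \cite{NGP} from one polynomial. The Cayley--Hamilton theorem shows that its nonvanishing makes every invariant flag nondegenerate, and its value at a Jordan block shows that it is not identically zero. The exceptional drift matrices therefore lie in a proper algebraic set. The same is true of the exceptional Hamiltonian and coupling parameters for any fixed positive numbers of oscillators and fields.

\end{document}
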